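# The Bid-Price Polytope of a Make-to-Order Network with Throughput Time Constraints: Structure of the Optimal Workload Policy in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Brownian workload problem that Ata and Li (2026) derive for a make-to-order network with throughput time constraints. A system manager keeps the workload in a polytope by pricing, outsourcing and idling, and she minimizes discounted cost. We ask which prices her optimal rule can prescribe and which products she ever outsources. We assume that the covariance matrix is nondegenerate and that no two products have the same work content per unit of outsourcing cost. Then neither answer depends on the throughput time bounds. In every dimension, the gradient of the value function is a homeomorphism from the workload polytope onto a static polytope of bid prices, and a linear program decides whether a product is outsourced. We also prove that the boundary rule of Ata and Li, evaluated with the exact gradient, has a unique strong solution however ties are broken, and that this solution is the only optimal control. Lastly, we give a sign condition that can force a facet to be shared by several pushing controls. It shows that no policy with one control per facet is optimal in the workload problems of their test networks.

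## 1. Introduction

This paper is about the structure of optimal control in a heavily loaded make-to-order network whose orders have deadlines. Ata and Li (2026) reduce the control of such a network to a workload problem with two unusual features. There are no holding costs, and the state space is a polytope whose shape is set by the routes and the deadlines. They solve the problem numerically and propose a policy that pushes only at the boundary, in a direction chosen by an index rule. The direction may change within a facet. They note that they know of no existence or uniqueness theory for such a process, and they leave that question open (their Appendix C.1).

We begin with a different question. *Which prices can the optimal policy prescribe, and which products does it ever outsource?* One might expect a tight deadline to force a product to be outsourced, and to widen the range of prices. In the workload problem, under Assumption 1 below, it does neither. Call the gradient of the value function the vector of *bid prices* for the servers. Bid prices are nonnegative, and they never value an order above its outsourcing cost. These familiar inequalities define a polytope. Our first result is that every point of this polytope is the bid-price vector of exactly one workload (Theorem 1). Deadlines, variances and the interest rate decide where each vector occurs, but not which vectors occur.

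This correspondence determines the form of the optimal policy. There is no free boundary in the interior. The regions in which the pushing controls act form a copy of the boundary of the bid-price polytope, drawn on the boundary of the state space. The index rule of Ata and Li, with the exact gradient, defines a unique process, and that process is the only optimal one (Theorem 2). A product is outsourced if and only if it is strictly cheaper to outsource than every basket of other products that carries at least as much work for each server (Proposition 1).

The two polytopes need not have the same number of facets, and a control region may cut across a facet of the state space. Proposition 2 gives a sign condition for detecting this. We use it to prove that split facets, which Ata and Li observe numerically, occur in the exact solution of both their test networks for all deadlines.

## 2. Literature Review

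Four lines of research bear on our results. The first concerns throughput time constraints in heavy traffic. Plambeck et al. (2001), Ata (2006), Çelik and Maglaras (2008) and Rubino and Ata (2009) study models whose workload is one-dimensional; see Ata et al. (2005) for a related drift control problem. In one dimension, pushing occurs at the ends of an interval, and the product that is cheapest per unit of work is the one turned away. Proposition 1 is the network version of that rule. The closest work to ours is Ata and Li (2026), which builds on Ata et al. (2024). The model, the index rule, the restriction of pushing to the boundary and the observation of split facets are all due to Ata and Li.

The second line is the theory of multi-dimensional singular control. Under state constraints, Budhiraja and Ross (2006) prove existence of optimal controls, and Atar et al. (2007) characterize the value function as a viscosity solution. Without state constraints, Soner and Shreve (1989), Kruk (2000) and Dianetti and Ferrari (2023) identify optimal controls with reflected processes. The last two allow jumps along the boundary. Chen and Qian (2026) obtain $C^{2,\alpha}$ regularity in any dimension when the gradient is confined to a box. These four papers rely on convex running costs, which our problem lacks.

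The third line concerns reflected Brownian motion. Dai and Williams (1996) prove weak existence and uniqueness in polyhedra with one direction per facet, and Burdzy et al. (2017) treat measurable directions in the plane. Pathwise uniqueness can fail even in a quadrant with constant directions (Bass and Burdzy 2024). In our setting it follows from optimality. Our Lemma 6 uses the test function of Reiman and Williams (1988).

The last line is the second boundary value problem, in which the image of the gradient is prescribed. Caffarelli (1992) proves regularity up to the boundary for the Monge–Ampère equation on convex domains. Urbas (2001), Brendle and Warren (2010) and Huang et al. (2024) treat other operators on smooth, uniformly convex domains. Theorem 1 shows that the workload problem is of this type, with a semilinear operator and two polytopes. Our use of the maximum principle on second derivatives is an elementary instance of the constant-rank method of Caffarelli and Friedman (1985) and Korevaar and Lewis (1987).

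## 3. Workload Problem

There are $p\ge2$ servers and $K$ products. Column $M_k$ of the $p\times K$ matrix $M$ is the work that an order of product $k$ brings to the servers, and $\alpha_k$ is the cost of outsourcing that order. The pushing control $\mathcal U=(L_1,\dots,L_p,U_1,\dots,U_K)$ records cumulative idleness and outsourcing. Its directions $g_i$ and costs $a_i$ are the columns and entries of
$$G=(I_p,\,-M),\qquad a=(0_p,\alpha).$$

A change of prices adjusts demand by a vector $\zeta\in\mathbb R^K$ at cost rate $\zeta'H\zeta$. Let $A=MH^{-1}M'$, and let $\Theta$ be the range of $M$. The cheapest way to create a drift $\theta\in\Theta$ is $\zeta=H^{-1}M'A^\dagger\theta$, at cost $c(\theta)=\theta'A^\dagger\theta$, where $\dagger$ is the pseudo-inverse (Ata and Li 2026, Lemma 1).

Let $\xi$ be a Brownian motion from the origin with drift $\gamma$ and covariance $\Gamma$. A control consists of a progressively measurable, locally integrable, $\Theta$-valued process $\theta$ and an adapted, right-continuous, nondecreasing process $\mathcal U$ with $\mathcal U(0-)=0$. It is admissible from $W(0-)=w\in\mathcal W$ if
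$$W(t)=w+\xi(t)+\int_0^t\theta(s)\,ds+G\,\mathcal U(t)\in\mathcal W,\qquad t\ge0. \tag{1}$$
Its cost is $\mathbb E\,\mathcal C(\infty)$, where
$$\mathcal C(t)=\int_0^te^{-rs}c(\theta(s))\,ds+\int_{[0,t]}e^{-rs}\,a\cdot d\,\mathcal U(s). \tag{2}$$

The value $V(w)$ is the infimum of the cost over controls adapted to $\xi$. Lemma 2 shows that a larger filtration does not lower it. Ata and Li require $\mathcal U$ to be continuous. We allow jumps and prove that they are never optimal, so the two values agree. The deadlines enter only through the state space $\mathcal W$.

The following assumption is in force throughout.

**Assumption 1.**

i) $\mathcal W$ is a compact convex polytope with nonempty interior $\mathcal W^\circ$, the matrices $\Gamma$ and $H$ are positive definite, and $r>0$.

ii) $M$ is nonnegative with no zero row or column, and $\alpha_k>0$ for all $k$.

iii) The vectors $M_k/\alpha_k$, $k=1,\dots,K$, are distinct.

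Part iii) only excludes two outsourcing controls with identical effects. The test problems of Ata and Li satisfy all three parts.

We denote the facets of $\mathcal W$ by $F_j$ and their inward unit normals by $\sigma_j$. We let $\mathcal S$ be the union of the faces of codimension at least two, and we set $F_j^\circ=F_j\setminus\mathcal S$. Lastly, $\mathcal Lf=\gamma\cdot\nabla f+\frac12\operatorname{tr}(\Gamma\nabla^2f)$.

## 4. The Bid-Price Map

Define the *bid-price polytope*
$$\mathcal P=\{q\in\mathbb R^p:\ G'q+a\ge0\}=\{q\ge0:\ M_k\cdot q\le\alpha_k,\ k=1,\dots,K\}. \tag{3}$$
It is compact, and its interior $\mathcal P^\circ$ is nonempty. The inclusion $\nabla V\in\mathcal P$ is the usual gradient constraint of singular control. Theorem 1 says that the constraint never binds in the interior and that the gradient fills $\mathcal P$ exactly once. Its proof occupies Appendices A.1–A.3.

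**Theorem 1.** *Under Assumption 1, the following hold.*

*i) $V$ is strictly convex on $\mathcal W$ and infinitely differentiable in $\mathcal W^\circ$. It is the only convex function in $C^2(\mathcal W^\circ)$ that satisfies*
$$\mathcal LV-\tfrac14\nabla V'A\nabla V=rV\ \text{ in }\mathcal W^\circ,\qquad \nabla V(\mathcal W^\circ)=\mathcal P^\circ. \tag{4}$$

*ii) $\nabla V$ is a diffeomorphism from $\mathcal W^\circ$ onto $\mathcal P^\circ$. It extends to a Lipschitz map $q:\mathcal W\to\mathcal P$, and $q$ is a homeomorphism.*

We define the slack of control $i$ and the set of *active* controls by
$$u_i(w)=g_i\cdot q(w)+a_i\ge0,\qquad I(w)=\{i:\ u_i(w)=0\}. \tag{5}$$
By Theorem 1, $I(w)$ is nonempty exactly when $w\in\partial\mathcal W$.

## 5. Optimal Policy

### 5.1. The Boundary Rule

At a point $w\in F_j^\circ$, Ata and Li (2026, Section 6.6) push with a control
$$i^*(w)\in\operatorname*{argmin}_{i:\ g_i\cdot\sigma_j>0}\ \frac{g_i\cdot q(w)+a_i}{g_i\cdot\sigma_j}, \tag{6}$$
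with a neural network in place of $q$. On $\mathcal S$ they push in an arbitrary inward direction. Accordingly, we call a Borel map $y:\partial\mathcal W\to\mathbb R_+^{p+K}$ with $\sum_iy_i=1$ a *boundary rule* if it has two properties:

- For $w\notin\mathcal S$, $y(w)$ is the unit vector of an index $i^*(w)$ that satisfies (6).
- For $w\in\mathcal S$, $\sigma_j\cdot Gy(w)>0$ for every facet $F_j$ that contains $w$.

The controlled process should solve
$$W(t)=w+\xi(t)-\frac12\int_0^tAq(W(s))\,ds+\int_0^tGy(W(s))\,d\Lambda(s)\in\mathcal W. \tag{7}$$
Here $\Lambda$ is adapted, continuous and nondecreasing, $\Lambda(0)=0$, and $d\Lambda$ is carried by $\{t:W(t)\in\partial\mathcal W\}$. The next result is proved in Appendix A.4.

**Theorem 2.** *Under Assumption 1, the following hold.*

*i) For $w\in F_j^\circ$, the set of minimizers in (6) is $I(w)$. In particular, $g_i\cdot\sigma_j>0$ for all $i\in I(w)$.*

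*ii) For every initial state and every boundary rule, Equation (7) has a strong solution, and pathwise uniqueness holds. The solution is the same for all boundary rules.*

*iii) The control $\theta=-\frac12Aq(W)$, $\mathcal U=\int y(W)\,d\Lambda$ is optimal. Up to null sets it is the only optimal control, even among controls that may jump or push in the interior.*

**Remark 1.** The rule (6) is discontinuous where controls tie, and we do not know that the tie sets are smooth. The proof needs only that they are locally contained in graphs of functions, which follows from strict convexity on the boundary.

### 5.2. Prices and Outsourced Products

By Theorem 2, the optimal demand adjustment is $\zeta^*(w)=-\frac12H^{-1}M'q(w)$. The price adjustment is a fixed linear function of it. Let $R_i=\{w:u_i(w)=0\}$ be the region of control $i$, and let $\mathcal P_i=\{q\in\mathcal P:g_i\cdot q+a_i=0\}$. We say that control $i$ is *used* if the optimal $\mathcal U_i$ increases with positive probability. Lastly, define the cost of the cheapest substitute for product $k$:
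$$\bar\alpha_k=\min\Big\{\sum_{l\ne k}\alpha_lx_l:\ \sum_{l\ne k}x_lM_l\ge M_k,\ x\ge0\Big\}, \tag{8}$$
with $\bar\alpha_k=\infty$ if the program is infeasible. Appendix A.5 proves the following.

**Proposition 1.** *Under Assumption 1, the following hold for every initial state.*

*i) The range of $\zeta^*$ is the polytope $-\frac12H^{-1}M'\mathcal P$. If $M$ has rank $p$, then $\zeta^*(w)$ determines $w$.*

*ii) Control $i$ is used if and only if $\mathcal P_i$ is a facet of $\mathcal P$. In that case $R_i$ is homeomorphic to a closed $(p-1)$-dimensional ball. A family of regions has a common point if and only if the corresponding faces of $\mathcal P$ do.*

*iii) Every idling control is used. Product $k$ is outsourced with positive probability if and only if $\alpha_k<\bar\alpha_k$.*

*iv) On every nonempty relatively open subset of $\partial\mathcal W$, the optimal control pushes with positive probability.*

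Neither the polytope in i) nor the test in iii) involves $\mathcal W$, $\gamma$, $\Gamma$ or $r$.

### 5.3. Split Facets

Call a control *feasible* for $F_j$ if $g_i\cdot\sigma_j>0$. The next result is a reciprocity law for adjacent facets; see Appendix A.6 for its proof.

**Proposition 2.** *Under Assumption 1, let $x_0$ lie on exactly two facets $F_j$ and $F_l$. Suppose that control $k$ is active at every point of $F_l$ near $x_0$ and is also feasible for $F_j$. Then every control that is active near $x_0$ is feasible for $F_l$.*

Thus a control that is infeasible for $F_l$ cannot serve $F_j$ all the way to $x_0$, even if that control is free.

## 6. Test Problems

Both propositions below hold for all positive deadlines, and for all $\gamma$, $\Gamma$, $H$ and $r$ allowed by Assumption 1. Their proofs are in Appendix A.7. Throughout this section, $m=20/19$.

### 6.1. Rybko–Stolyar Network

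Here $M_1=m(1,2)'$ and $M_2=m(2,1)'$. The state space is a hexagon. Its edges $F_1,\dots,F_6$, listed clockwise from the origin, have inward normals proportional to
$$(1,0),\quad(1,-2),\quad(0,-1),\quad(-1,0),\quad(-2,1),\quad(0,1).$$
Since $\bar\alpha_2=2\alpha_1$, product 2 is outsourced if and only if $\alpha_2<2\alpha_1$. Ata and Li take $\alpha=(1,2.5)$.

**Proposition 3.** *Let $\alpha_2>2\alpha_1$. Then $U_2$ is nowhere active, and there is a point $w^*\in F_2^\circ$ such that the regions are as follows:*

- *The region of $L_1$ is $F_1$ together with the part of $F_2$ up to $w^*$.*
- *The region of $U_1$ is the part of $F_2$ from $w^*$ on, together with $F_3$ and $F_4$.*
- *The region of $L_2$ is $F_5\cup F_6$.*

This agrees with the partition that they describe in their Section 9.1.1. With their $H=(120/19)I_2$, Proposition 1 also shows that the largest demand reductions are exactly $19/240$ and $19/120$, or about $(0.08,0.16)$. The heuristic reference magnitudes in their Appendix E.3.1 are $(0.08,0.20)$.

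### 6.2. Extended Criss-cross Network

Here $M=m(I_p,\mathbf 1)$ and $\alpha=(1,\dots,1,\alpha_h)$. For constants $b_v,b_h>0$ that are proportional to the deadlines,
$$\mathcal W=\{w\ge0:\ w_i\le w_j+b_v\ \ (i<j),\quad w_i\le b_v+b_h\ \ (1\le i\le p)\}.$$
The bid-price polytope is a truncated cube:
$$\mathcal P=m^{-1}\Big\{q\in[0,1]^p:\ \sum_iq_i\le\alpha_h\Big\}.$$
Let $F_{ij}$ be the facet $\{w_i=w_j+b_v\}$. Ata and Li take $\alpha_h=p/2$, with $p=3$ and $p=10$.

**Proposition 4.** *Let $1<\alpha_h<p$. Then all $p+1$ products are outsourced with positive probability. For every $i<p$ there is a $j>i$ such that both $L_j$ and $U_i$ are used on $F_{ij}^\circ$.*

For $p=10$ and $\alpha_h=5$, Proposition 1 describes a policy that cannot be plotted. The 65 facets of $\mathcal W$ are covered by 21 regions, each a topological ball. Any five of the regions of $U_1,\dots,U_{10}$ meet, and no six do.

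The optimal control is unique. Hence, under the hypotheses of Propositions 3 and 4, every admissible policy with one pushing control per facet is strictly suboptimal, whatever its prices.

## 7. Concluding Remarks

The workload problem is a second boundary value problem between two polytopes, one set by the deadlines and the other by the outsourcing costs. The formulation (4) involves no bound on pushing rates and no backup controls, which may be useful in computation. It also gives checks on a learned gradient in any dimension. For example, the gradient should map $\partial\mathcal W$ onto $\partial\mathcal P$.

Two limits should be kept in mind. Theorem 2 concerns the exact gradient, and we have not shown that (7) remains well posed when $q$ is replaced by an approximation. Also, all our results concern the Brownian model. We make no claim about policies for the original queueing network.

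## References

Ata B (2006) Dynamic control of a multiclass queue with thin arrival streams. *Oper. Res.* 54:876–892.

Ata B, Harrison JM, Shepp LA (2005) Drift rate control of a Brownian processing system. *Ann. Appl. Probab.* 15:1145–1160.

Ata B, Harrison JM, Si N (2024) Singular control of (reflected) Brownian motion: A computational method suitable for queueing applications. arXiv:2312.11823.

Ata B, Li C (2026) Dynamic control of a make-to-order manufacturing system under throughput time constraints: An effective computational method in the high-dimensional case. arXiv:2610.24096.

Atar R, Budhiraja A, Williams RJ (2007) HJB equations for certain singularly controlled diffusions. *Ann. Appl. Probab.* 17:1745–1776.

Bass RF, Burdzy K (2024) Pathwise non-uniqueness for Brownian motion in a quadrant with oblique reflection. arXiv:2405.06144.

Brendle S, Warren M (2010) A boundary value problem for minimal Lagrangian graphs. *J. Differential Geom.* 84:267–287.

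Budhiraja A, Ross K (2006) Existence of optimal controls for singular control problems with state constraints. *Ann. Appl. Probab.* 16:2235–2255.

Burdzy K, Chen ZQ, Marshall D, Ramanan K (2017) Obliquely reflected Brownian motion in nonsmooth planar domains. *Ann. Probab.* 45:2971–3037.

Caffarelli LA (1992) Boundary regularity of maps with convex potentials. *Comm. Pure Appl. Math.* 45:1141–1151.

Caffarelli LA, Friedman A (1985) Convexity of solutions of semilinear elliptic equations. *Duke Math. J.* 52:431–456.

Çelik S, Maglaras C (2008) Dynamic pricing and lead-time quotation for a multiclass make-to-order queue. *Management Sci.* 54:1132–1146.

Chen X, Qian S (2026) Regularity of concave singular control value functions. arXiv:2609.23028.

Claisse J, Talay D, Tan X (2016) A pseudo-Markov property for controlled diffusion processes. *SIAM J. Control Optim.* 54:1017–1029.

Dai JG, Williams RJ (1996) Existence and uniqueness of semimartingale reflecting Brownian motions in convex polyhedrons. *Theory Probab. Appl.* 40:1–40.

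Dianetti J, Ferrari G (2023) Multidimensional singular control and related Skorokhod problem: Sufficient conditions for the characterization of optimal controls. *Stochastic Process. Appl.* 162:547–592.

Gilbarg D, Trudinger NS (2001) *Elliptic Partial Differential Equations of Second Order* (Springer).

Huang R, Wei D, Ye Y (2024) The constant mean curvature hypersurfaces with prescribed gradient image. arXiv:2411.00817.

Komlós J (1967) A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* 18:217–229.

Korevaar NJ, Lewis JL (1987) Convex solutions of certain elliptic equations have constant rank Hessians. *Arch. Rational Mech. Anal.* 97:19–32.

Kruk Ł (2000) Optimal policies for $n$-dimensional singular stochastic control problems. Part I: The Skorokhod problem. *SIAM J. Control Optim.* 38:1603–1622.

Plambeck E, Kumar S, Harrison JM (2001) A multiclass queue in heavy traffic with throughput time constraints: Asymptotically optimal dynamic controls. *Queueing Systems* 39:23–54.

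Reiman MI, Williams RJ (1988) A boundary property of semimartingale reflecting Brownian motions. *Probab. Theory Related Fields* 77:87–97.

Rubino M, Ata B (2009) Dynamic control of a make-to-order, parallel-server system with cancellations. *Oper. Res.* 57:94–108.

Soner HM, Shreve SE (1989) Regularity of the value function for a two-dimensional singular stochastic control problem. *SIAM J. Control Optim.* 27:876–907.

Urbas J (2001) The second boundary value problem for a class of Hessian equations. *Comm. Partial Differential Equations* 26:859–882.

## Appendix A. Proofs

We write $B(t)=\xi(t)-\gamma t$, and $C$ denotes a finite constant that may change from line to line. An *inward normal* at $x\in\mathcal W$ is a vector $\nu\ne0$ with $\nu\cdot(x'-x)\ge0$ for all $x'\in\mathcal W$. Filtrations satisfy the usual conditions.

### A.1. The Interior Equation

**Lemma 1.** *$V$ is finite, convex and Lipschitz, and*
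$$V(x)\le V(x+Gy)+a\cdot y\qquad\text{for }y\ge0\text{ and }x,\,x+Gy\in\mathcal W. \tag{A.1}$$
*In $\mathcal W^\circ$, $V$ is smooth, solves the equation in (4), has gradient in $\mathcal P$, and has bounded Hessian.*

*Proof.* For $v\in\mathbb R^p$, let $s=|v|_\infty/\min_i(M\mathbf 1)_i$ and $Y(v)=(v+sM\mathbf 1,\,s\mathbf 1)$. Then $Y(v)\ge0$, $GY(v)=v$ and $|Y(v)|\le C|v|$, so any displacement is available at a proportional cost. Jumping to a fixed interior point at time zero, and again at each visit to the boundary, has finite cost. An initial jump gives (A.1), and hence the Lipschitz property. Averaging controls gives convexity.

For large $R$ we have $a\cdot Y(\theta)\le c(\theta)$ whenever $\theta\in\Theta$ and $|\theta|>R$. Such a drift can be replaced by pushing at rate $Y(\theta)$, so we may assume $|\theta|\le R$.

Let $O$ be an open ball with closure in $\mathcal W^\circ$, and let $w\in O$. Set $X=w+\xi+\int\theta\,ds$, and let $\tau$ be the exit time of $X$ from $O$. We claim that
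$$V(w)=\inf_{|\theta|\le R}\mathbb E\Big[\int_0^\tau e^{-rt}c(\theta(t))\,dt+e^{-r\tau}V(X(\tau))\Big]. \tag{A.2}$$

For "$\le$", use $\theta$ until $\tau$, jump to the nearest point of a finite $\epsilon$-net of $\mathcal W$, and continue $\epsilon$-optimally.

For "$\ge$", take an admissible control and replace $\mathcal U(t)$ by $\mathcal U(t)1_{\{t\ge\tau\}}$. The new state is $X(t)\in O$ before $\tau$ and $W(t)$ from $\tau$ on, so the new control is admissible. It costs no more, because the pushing cost equals $r\int_0^\infty e^{-rt}a\cdot\mathcal U(t)\,dt$. Now freeze the path of $\xi$ up to $\tau$. Almost surely, what remains is an admissible control from $X(\tau)$ driven by the shifted Brownian motion; see Claisse et al. (2016) for this standard step. Its conditional cost is at least $V(X(\tau))$, which proves (A.2).

Let $h(z)=\min\{z\cdot\theta+c(\theta):\theta\in\Theta,\ |\theta|\le R\}$. The minimizer equals $\nabla h(z)$, and it is bounded and Lipschitz in $z$. For such an $h$ and continuous boundary data on a ball, the equation $\mathcal Lv+h(\nabla v)=rv$ has a solution $v\in C^2(O)\cap C(\bar O)$ (Gilbarg and Trudinger 2001, Theorem 15.18). Take boundary data $V$. By Itô's formula, $v(w)$ is at most each expectation in (A.2). Equality holds for the locally Lipschitz feedback $\theta=\nabla h(\nabla v(X))$. Hence $V=v$ in $O$.

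Now (A.1) gives $\nabla V\in\mathcal P$. For large $R$ we have $h(z)=-\frac14z'Az$ on $\mathcal P$, which gives the equation in (4). Smoothness follows from interior elliptic regularity. The equation bounds $\operatorname{tr}(\Gamma\nabla^2V)$, and $\nabla^2V\succeq0$, so the Hessian is bounded. ∎

Thus $\nabla V$ extends to a Lipschitz map $q:\mathcal W\to\mathcal P$, and the definitions (5) make sense. By continuity, $I(x')\subset I(x)$ for $x'$ near $x$. Also $V(x')\ge V(x)+q(x)\cdot(x'-x)$ throughout $\mathcal W$. We write $\hat{\mathcal L}=\mathcal L-\frac12Aq\cdot\nabla$.

### A.2. Optimal Controls

For any admissible control, $\sigma_j\cdot W$ is a semimartingale whose continuous quadratic variation is a positive multiple of $t$. By the occupation density formula,
$$W\text{ spends zero time on any fixed hyperplane parallel to a facet.} \tag{A.3}$$

**Lemma 2.** *For every admissible control, in any filtration for which $\xi$ is a Brownian motion,*
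$$\mathbb E\big[\mathcal C(t)+e^{-rt}V(W(t))\big]=V(w)+\mathbb E\,D(t), \tag{A.4}$$
*where $\mathcal U^c$ is the continuous part of $\mathcal U$ and*
$$\begin{aligned}D(t)={}&\int_0^te^{-rs}c\big(\theta+\tfrac12Aq(W)\big)\,ds+\sum_i\int_0^te^{-rs}u_i(W)\,d\,\mathcal U_i^c\\&+\sum_{0\le s\le t}e^{-rs}\big[V(W(s))-V(W(s-))+a\cdot\Delta\mathcal U(s)\big].\end{aligned}$$
*Every term is nonnegative, and the control is optimal if and only if $D\equiv0$. An optimal control satisfies $\theta=-\frac12Aq(W)$ almost everywhere, and*
$$\int_{[0,\infty)}u_i(W(t-))\,d\,\mathcal U_i(t)=0\qquad\text{for all }i. \tag{A.5}$$
*An optimal control adapted to $\xi$ exists for every $w$.*

*Proof.* Fix $\bar w\in\mathcal W^\circ$. For $\lambda<1$, the function $V(\bar w+\lambda(x-\bar w))$ is smooth near $\mathcal W$. Apply Itô's formula to it and let $\lambda\uparrow1$. The functions and their gradients converge uniformly, and the Hessians converge boundedly in $\mathcal W^\circ$. By (A.3), Itô's formula therefore holds for $V$. Its stochastic integral has a bounded integrand. Identity (A.4) now follows from the equation in (4) and
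$$c(\theta)+q\cdot\theta+\tfrac14q'Aq=c(\theta+\tfrac12Aq).$$
By convexity, each bracket in $D$ is at least $\sum_iu_i(W(s-))\Delta\mathcal U_i(s)\ge0$. Letting $t\to\infty$ gives the optimality criterion and (A.5).

For existence, take a minimizing sequence $(\theta^n,\mathcal U^n)$, and let $\mu=re^{-rt}dt\otimes\mathbb P$. The $\theta^n$ are bounded in $L^2(\mu)$. For $q_0\in\mathcal P^\circ$, the vector $G'q_0+a$ is strictly positive, and
$$(G'q_0+a)\cdot\mathcal U^n(t)=a\cdot\mathcal U^n(t)+q_0\cdot\Big(W^n(t)-w-\xi(t)-\int_0^t\theta^n\,ds\Big).$$
So the $\mathcal U^n$ are bounded in $L^1(\mu)$.

Convex combinations preserve admissibility and the minimizing property. By Mazur's lemma we may assume that $\theta^n\to\theta$ in $L^2(\mu)$. An $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere (Komlós 1967). We may therefore also assume that $\mathcal U^n(t)$ converges almost surely for almost every $t$. Let $\mathcal U$ be the right-continuous regularization of the limit along a countable dense set of such times. Then (1) holds, because $\mathcal W$ is closed. By Fatou's lemma, $(\theta,\mathcal U)$ costs at most $V(w)$. ∎

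### A.3. Proof of Theorem 1

**Lemma 3.** *We have $q(\mathcal W)=\mathcal P$, $q(\partial\mathcal W)\subset\partial\mathcal P$ and $q(\mathcal W^\circ)=\mathcal P^\circ$. The Hessian of $V$ is positive definite in $\mathcal W^\circ$.*

*Proof.* We first claim that no inward normal $\nu$ at a point $w$ satisfies $g_i\cdot\nu<0$ for all $i\in I(w)$. Suppose that one does, and run an optimal control from $w$. By (A.5), an initial jump uses only controls in $I(w)$. Such a jump would leave $\mathcal W$, so $W(0)=w$. By right-continuity and (A.5), only controls in $I(w)$ increase during some initial time interval. On that interval,
$$0\le\nu\cdot(W(t)-w)\le\nu\cdot B(t)+Ct.$$
This contradicts the law of the iterated logarithm and proves the claim.

In particular, $I(w)\neq\emptyset$ on the boundary, so $q(\partial\mathcal W)\subset\partial\mathcal P$. Next, fix $q_0\in\mathcal P^\circ$, and let $w$ minimize $V(x)-q_0\cdot x$ over $\mathcal W$. The vector $\nu=q(w)-q_0$ is either zero or an inward normal at $w$. For $i\in I(w)$ we have $g_i\cdot\nu=-(g_i\cdot q_0+a_i)<0$. By the claim, $\nu=0$. Hence the compact set $q(\mathcal W)$ contains $\mathcal P^\circ$, and so it equals $\mathcal P$.

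Let $S=\nabla^2V$, fix $e\ne0$, and set $z=e'Se\ge0$. Differentiating the equation twice gives
$$\hat{\mathcal L}z=rz+\tfrac12(Se)'A(Se)\le Cz,$$
because $|Se|^2\le\|S\|\,z$ and $S$ is bounded. If $z$ vanishes at an interior point, then $z\equiv0$ by the strong maximum principle. In that case $Se\equiv0$, so $e\cdot q$ is constant, which contradicts $q(\mathcal W)=\mathcal P$. Thus $S$ is positive definite.

It follows that $q(\mathcal W^\circ)$ is open and lies in $\mathcal P^\circ$. It equals $\mathcal P^\circ$ by the first two assertions. ∎

**Lemma 4.** *The inequality (A.1) is strict when $y\ne0$. Consequently:*

*a) Every optimal control is continuous, with $\mathcal U(0)=0$.*

*b) Every $x\in\partial\mathcal W$ has an inward normal $\nu$ with $\nu\cdot g_i>0$ for all $i\in I(x)$.*

*Proof.* Suppose that equality holds in (A.1) with $y\ne0$, and put $z=x+Gy$. Take an optimal control $(\theta,\mathcal U)$ from $z$ that is adapted to $\xi$, with state process $W$. Its initial jump is deterministic and also gives equality in (A.1). After absorbing that jump into $y$, we may assume $\mathcal U(0)=0$.

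Let $v=Gy/2$, so that $z-v$ is the midpoint of $x$ and $z$. Applying (A.1) to the two halves of the segment gives
$$V(z-v)=V(z)+a\cdot y/2.$$
A constraint of $\mathcal W$ that is tight at the midpoint is tight on the whole segment, so its normal is orthogonal to $v$. The other constraints are slack at the midpoint. Hence there is a $\delta>0$ such that $w-v\in\mathcal W$ whenever $w\in\mathcal W$ and $|w-z|<\delta$.

Let $\tau>0$ be the first time at which $|W-z|\ge\delta$. By (A.3), there is an $s>0$ such that
$$\mathbb P\big(s<\tau,\ W(s-)-v\in\mathcal W^\circ\big)>0.$$
Starting from $z-v$, use the drift $\theta$ and the pushing process $\mathcal U(t)+\frac12y\,1_{\{t\ge s\wedge\tau\}}$. The state is $W-v$ before $s\wedge\tau$ and $W$ from then on, so this control is admissible. Its cost is at most $V(z)+a\cdot y/2$, so it is optimal. But with positive probability it jumps from an interior point, where every $u_i$ is positive by Lemma 3. This contradicts (A.5).

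Part a) now follows from $D\equiv0$. For b), let $\mathcal T$ be the tangent cone of $\mathcal W$ at $x$. Suppose that $-Gy\in\mathcal T$ for some nonzero $y\ge0$ supported on $I(x)$. Then $x-\epsilon Gy\in\mathcal W$ for small $\epsilon$, and
$$V(x-\epsilon Gy)\ge V(x)-\epsilon\,q(x)\cdot Gy=V(x)+\epsilon\,a\cdot y.$$
This contradicts strictness. So the closed cone $\mathcal T$ is disjoint from the compact convex hull of $\{-g_i:i\in I(x)\}$. A strictly separating hyperplane gives $\nu$. ∎

**Lemma 5.** *$V$ is strictly convex on $\mathcal W$. Two optimal controls with the same initial state, filtration and Brownian motion have the same state process.*

*Proof.* Let $x^1,x^2\in\mathcal W$, possibly equal, and suppose that their midpoint $\bar x$ satisfies $V(\bar x)=\frac12V(x^1)+\frac12V(x^2)$. Let $W^1$ and $W^2$ be optimal state processes from these points. The average of the two controls is admissible from $\bar x$, with state $\bar W=(W^1+W^2)/2$. Its cost up to time $t$ is at most the average of the two costs. Applying (A.4) to all three controls gives
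$$\mathbb E\,V(\bar W(t))\ge\tfrac12\mathbb E\,V(W^1(t))+\tfrac12\mathbb E\,V(W^2(t)).$$
By convexity, $V$ is almost surely affine on the segment from $W^1(t)$ to $W^2(t)$. If $W^1(t)\in\mathcal W^\circ$, this forces $W^1(t)=W^2(t)$, because the Hessian is positive definite there.

By (A.3), the two processes agree at almost every time. By Lemma 4a) they agree at all times, and $x^1=W^1(0)=W^2(0)=x^2$. ∎

*Proof of Theorem 1.* Strict convexity makes $q$ injective. A continuous bijection between compact sets is a homeomorphism. Together with Lemmas 1, 3 and 5, this proves everything except uniqueness in i).

Let $v_1$ and $v_2$ be convex $C^2$ solutions of (4). Their gradients are bounded, so they extend continuously to $\mathcal W$. By the arguments in Lemmas 1 and 3, they are smooth in $\mathcal W^\circ$ with bounded, positive definite Hessians. Fix $q_0\in\mathcal P^\circ$ and set $v_\epsilon(x)=(1-\epsilon)v_1(x)+\epsilon\,q_0\cdot x$. Let $w$ maximize $v_\epsilon-v_2$ over $\mathcal W$, and let $q_1=\nabla v_\epsilon(w)\in\mathcal P^\circ$. Then
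$$v_2(x)-v_2(w)\ge v_\epsilon(x)-v_\epsilon(w)\ge q_1\cdot(x-w),\qquad x\in\mathcal W.$$
So $w$ minimizes $v_2(x)-q_1\cdot x$. By (4), that function has an interior critical point, which is its only minimizer. Hence $w\in\mathcal W^\circ$.

At $w$ the gradients of $v_\epsilon$ and $v_2$ agree, and $\nabla^2v_\epsilon\preceq\nabla^2v_2$. Since $v_\epsilon$ solves the equation up to an error $O(\epsilon)$, we obtain $r(v_\epsilon-v_2)(w)\le C\epsilon$. Letting $\epsilon\to0$ gives $v_1\le v_2$, and symmetry gives equality. ∎

### A.4. Proof of Theorem 2

In Lemmas 6 and 7 we change coordinates linearly so that $\Gamma=I_p$. This preserves the slacks $u_i$ and the signs of inner products between directions and normals. For a continuous control we write $\Lambda=\sum_i\mathcal U_i$ and $d\,\mathcal U=y_t\,d\Lambda$.

**Lemma 6.** *Consider a continuous admissible control with bounded $\theta$. Suppose that for $d\Lambda$-almost every $t$, one of the following holds:*

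- *$y_t$ is supported on $I(W(t))$.*
- *$W(t)\in\mathcal S$, and $\sigma_j\cdot Gy_t>0$ for all facets that contain $W(t)$.*

*Then $\int_0^\infty1_{\mathcal S}(W)\,d\Lambda=0$ almost surely.*

*Proof.* We work on a finite horizon, where Girsanov's theorem lets us remove the drift. We show, by induction on $d\ge2$, that the relative interior of a face $F$ of codimension $d$ receives no pushing.

Take a point of that relative interior as the origin. Let $N$ be a closed ball about it, of radius at most one, that meets only facets containing $F$ and on which $I(\cdot)\subset I(0)$. Let $\nu$ be a unit vector given by Lemma 4b). We claim that $\nu\cdot Gy_t>0$ for $d\Lambda$-almost every $t$ with $W(t)\in N$. This is clear when $y_t$ is supported on active controls. Otherwise $W(t)\in F$, by the induction hypothesis, and then $Gy_t$ lies in the interior of the tangent cone at the origin.

Let $\Pi$ be the orthogonal projection onto the $d$-dimensional space $F^\perp$, which contains $\nu$. Put $\Phi(z)=\log|z|$ if $d=2$ and $\Phi(z)=|z|^{2-d}/(2-d)$ if $d\ge3$. Following Reiman and Williams (1988), define
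$$\phi_\epsilon(x)=\int_\epsilon^1s^{d-2}\,\Phi(\Pi x+s\nu)\,ds.$$
On $\mathcal W\cap N$ we have $\nu\cdot\Pi x\ge0$, so $|\Pi x|^2+s^2\le|\Pi x+s\nu|^2\le4$. Hence $\phi_\epsilon$ is harmonic near this set, and it is bounded on the set uniformly in $\epsilon$. If $\nu\cdot g\ge0$, then
$$g\cdot\nabla\phi_\epsilon(x)=\int_\epsilon^1\frac{s^{d-2}\,g\cdot(\Pi x+s\nu)}{|\Pi x+s\nu|^d}\,ds\ \ge\ -|g|\int_0^\infty\frac{|\Pi x|}{|\Pi x|^2+s^2}\,ds\ \ge\ -\frac\pi2|g|.$$
For $x\in F$ the left side equals $\nu\cdot g\,\log(1/\epsilon)$.

Let $\tau_1\le\tau_2$ be bounded stopping times between which $W$ stays in $N$ and $\Lambda\le n$. Itô's formula gives
$$\log(1/\epsilon)\ \mathbb E\int_{\tau_1}^{\tau_2}1_F(W)\,\nu\cdot Gy_t\,d\Lambda\le C(1+n).$$
Letting $\epsilon\to0$ shows that $F$ receives no pushing between these times. Apply this to the successive passages from the ball of half the radius to $\partial N$. Countably many such smaller balls cover the relative interior of $F$. ∎

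**Lemma 7.** *For an optimal control, $I(W(t))$ is a singleton for $d\Lambda$-almost every $t$, almost surely.*

*Proof.* By (A.5) and Lemma 4a), Lemma 6 applies, so we may ignore $\mathcal S$. Let $x_0\in F_j^\circ$, and suppose that $I=I(x_0)$ has at least two elements. Take a closed ball $N$ about $x_0$ whose double $2N$ meets no other facet and satisfies $I(\cdot)\subset I$. The set $T=\{x\in\mathcal W\cap N:I(x)=I\}$ is compact. Countably many sets of this form cover all ties outside $\mathcal S$. So it suffices to show that $T$ receives no pushing.

*Step 1: $T$ lies in a graph.* Write $\sigma=\sigma_j$. By Lemma 4b), $g_i\cdot\sigma>0$ for $i\in I$. Let $\hat g_i=g_i/(g_i\cdot\sigma)$, and let $E\subset\sigma^\perp$ be the span of the differences $\hat g_i-\hat g_k$ with $i,k\in I$. If $\hat g_i=\hat g_k$ for two active controls, then $(g_i,a_i)$ and $(g_k,a_k)$ are positively proportional, which Assumption 1 excludes. Hence $E\ne\{0\}$.

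Fix a unit vector $e\in E$, and let $\Pi$ be the orthogonal projection onto $E^\perp$. The vector $b=\Pi\hat g_i$ does not depend on $i\in I$. For $x,x'\in T$, the vector $q(x)-q(x')$ is orthogonal to $E$. If also $\Pi x=\Pi x'$, then $(q(x)-q(x'))\cdot(x-x')=0$, and strict convexity gives $x=x'$. Thus there is a Borel function $f$ such that
$$e\cdot x=f(\Pi x),\qquad x\in T.$$

*Step 2: the process escapes the graph with probability bounded below.* Define
$$\ell=\sum_{i\in I}(g_i\cdot\sigma)\,\mathcal U_i,\qquad\tau_s=\inf\{t:\ell(t)\ge s\},\qquad Z=\{s>0:\ \tau_s<\infty,\ W(\tau_s)\in T\}.$$
We must show that $Z$ has Lebesgue measure zero. We claim that there is a $c_0>0$ such that, for all small $\delta$ and all $s$,
$$\mathbb P(s+\delta\notin Z\mid\mathcal F_{\tau_s})\ge c_0\qquad\text{on }\{s\in Z\}. \tag{A.6}$$

Put $x=W(\tau_s)$, and let $X(t)$ be the increment of $\xi+\int\theta\,dt$ over $[\tau_s,\tau_s+t]$. Until $W$ leaves $2N$, only controls in $I$ act, and they act only on $F_j$. Skorokhod's lemma therefore gives
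$$\ell(\tau_s+t)-s=\max_{t'\le t}\,\big(-\sigma\cdot X(t')\big).$$
Let $\eta$ be the first time at which $\sigma\cdot X=-\delta$, and consider the event
$$\Omega_1=\Big\{\eta\le\delta,\ \max_{t\le\delta}|X(t)|\le\delta^{1/3}\Big\}.$$
On $\Omega_1$, for small $\delta$, the state moves by at most $\delta^{1/3}+C\delta$ up to time $\tau_s+\eta$, so it stays in $2N$. Hence $\tau_{s+\delta}=\tau_s+\eta$, and
$$W(\tau_{s+\delta})=x+X(\eta)+\delta\hat g\qquad\text{for some }\hat g\in\operatorname{conv}\{\hat g_i:i\in I\}.$$
Let $C_1=\max_{i\in I}|\hat g_i|$. By Step 1, $s+\delta\notin Z$ on $\Omega_1\cap\Omega_2$, where
$$\Omega_2=\Big\{\big|e\cdot(x+X(\eta))-f\big(\Pi x+\Pi X(\eta)+\delta b\big)\big|>C_1\delta\Big\}.$$

Suppose first that $X$ is a standard Brownian motion. Then $\mathbb P(\Omega_1)\to1$ as $\delta\to0$. Since $\sigma\in E^\perp$, the time $\eta$ is a function of $\Pi X$, and $e\cdot X$ is independent of $\Pi X$. Given $\Pi X$, the variable $e\cdot X(\eta)$ is therefore normal with mean zero and variance $\eta$. Among intervals of a given length, the centered one has the largest probability. Also $\eta$ has the law of $\delta^2\eta_1$, where $\eta_1$ is the hitting time for $\delta=1$. Thus, with $\chi$ an independent standard normal variable,
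$$\mathbb P(\Omega_2)\ge\mathbb P\big(|\chi|\sqrt{\eta_1}>C_1\big)=:2c_0>0.$$
The event $\Omega_1\cap\Omega_2$ depends only on $x$ and on $X$ up to time $\delta$. The actual $X$ has bounded drift. By Girsanov's theorem, its conditional law on $[0,\delta]$ is within $C\sqrt\delta$ of Wiener measure in total variation. This proves (A.6).

*Step 3: conclusion.* Integrating (A.6) over $s\le n$ gives
$$c_0\,\mathbb E\,\big|Z\cap[0,n]\big|\le\mathbb E\int_0^n\big|1_Z(s+\delta)-1_Z(s)\big|\,ds.$$
The right side tends to zero with $\delta$, by continuity of translation in $L^1$ and bounded convergence. Hence $|Z|=0$ almost surely. ∎

*Proof of Theorem 2.* On $F_j^\circ$, every inward normal is a positive multiple of $\sigma_j$. By Lemmas 3 and 4b), $I(w)$ is nonempty and consists of controls that are feasible for $F_j$. The ratios in (6) are nonnegative, and they vanish exactly on $I(w)$. This proves i).

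Take an optimal control adapted to $\xi$. By (A.5) and Lemmas 6 and 7, for $d\Lambda$-almost every $t$ the state lies outside $\mathcal S$, exactly one control is active, and only that control increases. By i), it is $i^*(W(t))$ under every boundary rule. So $(W,\Lambda)$ is a strong solution of (7).

Conversely, by i), any solution of (7) satisfies the hypothesis of Lemma 6. It therefore does not push on $\mathcal S$, and elsewhere it uses only active controls. Hence $D\equiv0$, and the solution is optimal.

By Lemma 5, two optimal controls have the same $W$. They then have the same $\theta$ and the same $G\,\mathcal U$. By Lemma 7,
$$g_i\,d\,\mathcal U_i=1_{\{I(W)=\{i\}\}}\,d(G\,\mathcal U),$$
so they have the same $\mathcal U$. This proves ii) and iii). ∎

### A.5. Proof of Proposition 1

Part i) is immediate from Theorem 1.

For iv), let $O\subset\partial\mathcal W$ be nonempty and relatively open. Suppose that $d\Lambda$ is almost surely carried by the times at which $W$ lies in the closed set $\partial\mathcal W\setminus O$. By (A.3), choose $t$ such that $W(t)\in\mathcal W^\circ$ almost surely. Let $X(s)$, $0\le s\le1$, be $W(t)$ plus the increment of $\xi+\int\theta\,dt$ over $[t,t+s]$.

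A segment from $W(t)$ through a point of $O$ to the exterior of $\mathcal W$ meets the boundary only at that point. The conditional law of $X$ is equivalent to that of a Brownian motion, so $X$ follows this segment closely with positive probability. On that event $X$ avoids $\partial\mathcal W\setminus O$ and ends outside $\mathcal W$. Pushing can then never start, so $W(t+1)=X(1)\notin\mathcal W$. This is a contradiction.

The set $\{w:I(w)=\{i\}\}$ is relatively open in $\partial\mathcal W$. By iv) and Lemma 7, control $i$ is used if and only if this set is nonempty. By Theorem 1, this means that constraint $i$ is the only tight constraint at some point of $\mathcal P$. Distinct constraints define distinct hyperplanes, so this holds exactly when $\mathcal P_i$ is a facet. The rest of ii) follows from $R_i=q^{-1}(\mathcal P_i)$.

For iii), a point with $q_i=0$ and all other coordinates small and positive shows that $L_i$ is used. By linear programming duality,
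$$\bar\alpha_k=\sup\{M_k\cdot q:\ q\ge0,\ M_l\cdot q\le\alpha_l\text{ for }l\ne k\}.$$
If only the constraint of product $k$ is tight at some $q\in\mathcal P$, then $(1+\epsilon)q$ shows that $\bar\alpha_k>\alpha_k$. Conversely, suppose that a point feasible for this supremum has $M_k\cdot q>\alpha_k$. The segment from it to a point of $\mathcal P^\circ$ contains a point of $\mathcal P$ at which only that constraint is tight. ∎

### A.6. Proof of Proposition 2

Since $I(\cdot)\subset I(x_0)$ near $x_0$, it suffices to consider $i\in I(x_0)$. Suppose that $g_i\cdot\sigma_l\le0$. By Theorem 2i), $g_k\cdot\sigma_l>0$, and $u_i>0$ on $\mathcal W\setminus F_j$ near $x_0$. Differentiating (4) gives
$$(\hat{\mathcal L}-r)u_i=-ra_i\le0\qquad\text{in }\mathcal W^\circ, \tag{A.7}$$
and likewise for $u_k$.

The coefficients of $\hat{\mathcal L}$ are Lipschitz, and $u_k$ vanishes on $F_l^\circ$ near $x_0$. By boundary Schauder regularity, $u_k$ is $C^1$ up to that flat piece of the boundary (Gilbarg and Trudinger 2001, Lemma 6.18). Its gradient there is a nonnegative multiple of $\sigma_l$. Symmetry of the Hessian gives $g_k\cdot\nabla u_i=g_i\cdot\nabla u_k$ in $\mathcal W^\circ$. Therefore
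$$\lim_{t\downarrow0}\frac{u_i(x+tg_k)-u_i(x)}t=g_i\cdot\nabla u_k(x)\le0,\qquad x\in F_l^\circ\text{ near }x_0. \tag{A.8}$$

We now build a barrier. Change coordinates so that $\Gamma=I_p$ and $x_0=0$. In cylindrical coordinates $(\rho,\varphi,z)$ about $F_j\cap F_l$, the state space is locally $\{0\le\varphi\le\omega\}$, with $\omega<\pi$ and $F_j=\{\varphi=0\}$. Let
$$f(\varphi)=\sin\varphi+\beta(\varphi^2-1).$$
For $\beta>0$ we have $f(0)<0$ and $f''+f=\beta(1+\varphi^2)>0$. Since $\nabla(\rho\sin\varphi)=\sigma_j$ and $g_k\cdot\sigma_j>0$, we can fix $\beta$ so small that $f(\omega)>0$ and $g_k\cdot\nabla(\rho f)>0$ on $F_l^\circ$. For $\kappa<1$ close to one, there is then a $c_1>0$ such that
$$\Delta(\rho^\kappa f)=\rho^{\kappa-2}(f''+\kappa^2f)\ge c_1\rho^{\kappa-2},\qquad g_k\cdot\nabla(\rho^\kappa f)\ge c_1\rho^{\kappa-1}\ \text{ on }F_l^\circ.$$
Set $\Psi=\rho^\kappa f(\varphi)-|z|^2$. In a small closed ball $N$ about the origin these singular terms dominate, so
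$$(\hat{\mathcal L}-r)\Psi>0\ \text{ in }\mathcal W^\circ\cap N,\qquad g_k\cdot\nabla\Psi>0\ \text{ on }F_l^\circ\cap N. \tag{A.9}$$

We have $\Psi<0$ on $F_j\setminus\{0\}$. The compact set $\{\Psi\ge0\}\cap\partial N\cap\mathcal W$ therefore misses $F_j$, and $u_i$ is positive on it. Hence, for small $\epsilon>0$, the function $u_i-\epsilon\Psi$ is nonnegative on $F_j\cap N$ and on $\partial N\cap\mathcal W$. It cannot have a negative minimum at an interior point, by (A.7) and (A.9). It cannot have one on $F_l^\circ$ either, because by (A.8) and (A.9) it decreases there in the inward direction $g_k$.

So $u_i\ge\epsilon\Psi$ on $\mathcal W\cap N$. Along $\varphi=\omega$, $z=0$, this reads $u_i\ge\epsilon f(\omega)\rho^\kappa$. That is impossible, because $\kappa<1$, $u_i$ is Lipschitz and $u_i(0)=0$. ∎

### A.7. Proofs of Propositions 3 and 4

We use two facts repeatedly. At each point of $F_j^\circ$ some control is active, and every active control there is feasible. Also, each region $R_i$ is closed.

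*Proof of Proposition 3.* On $\mathcal P$ we have $M_2\cdot q\le2M_1\cdot q\le2\alpha_1<\alpha_2$. So $U_2$ is nowhere active, and $\mathcal P$ is a triangle. By Theorem 1, any two of the three remaining regions meet in exactly one point. Among the remaining controls, only $L_1$ is feasible for $F_1$, only $U_1$ for $F_3$ and $F_4$, and only $L_2$ for $F_5$ and $F_6$. Both $L_1$ and $U_1$ are feasible for $F_2$.

Apply Proposition 2 at $F_2\cap F_3$, with $U_1$ as control $k$. Since $L_1$ is not feasible for $F_3$, it is inactive near that vertex. Apply it again at $F_1\cap F_2$, with $L_1$ as control $k$. Since $U_1$ is not feasible for $F_1$, it is inactive near that vertex. The regions of $L_1$ and $U_1$ are closed and cover $F_2$, so their common point $w^*$ lies in $F_2^\circ$. By connectedness, each component of $F_2\setminus\{w^*\}$ lies in a single region. ∎

*Proof of Proposition 4.* Here $\bar\alpha_i=\alpha_h>1$ for $i\le p$, and $\bar\alpha_{p+1}=p>\alpha_h$. So every product is outsourced with positive probability. The feasible controls are $L_i$ on $\{w_i=0\}$, the pair $L_j,U_i$ on $F_{ij}$, and the pair $U_i,U_{p+1}$ on the facet $T_i=\{w_i=b_v+b_h\}$.

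Fix $i<j$. The point with $w_j=0$, $w_i=b_v$ and all other coordinates equal to $b_v/2$ lies only on $F_{ij}$ and $\{w_j=0\}$. Apply Proposition 2 there, with $L_j$ as control $k$. It shows that $U_i$ is inactive nearby. By Proposition 1iv), $L_j$ is used on $F_{ij}^\circ$.

Now fix $i<p$, and suppose that $L_j$ is active on all of $F_{ij}$ for every $j>i$. Consider the point $x$ with
$$x_l=0\ \ (l<i),\qquad x_i=b_v+b_h,\qquad x_l=b_h\ \ (l>i).$$
Every $L_l$ with $l\ne i$ is active at $x$, so $m\sum_lq_l(x)=mq_i(x)\le1<\alpha_h$. Thus $U_{p+1}$ is inactive near $x$, and $U_i$ is active on all of $T_i$ near $x$.

Adding a small $\epsilon>0$ to each coordinate of $x$ other than the $i$th and the $p$th gives a point that lies only on $T_i$ and $F_{ip}$. The control $U_i$ is feasible for $F_{ip}$, while $L_p$ is not feasible for $T_i$. By Proposition 2, $L_p$ is inactive at this point, which is a contradiction.

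Hence, for some $j>i$, the control $L_j$ is inactive on a nonempty relatively open subset of $F_{ij}^\circ$. By Proposition 1iv), $U_i$ is used there. ∎
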